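# CLOSER IN SINK, CLOSER IN CONTENT: CLASSIFYING THE ATTENTION DIVERGENCES WITHOUT A SIMPSON PARADOX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A comparison of attention rows can be reported in two parts, one for the sink token and one for the remaining content. If a head is closer to a reference in both parts, must it be closer overall? We classify the smooth divergences on four or more keys for which this holds at every position. The analyst may choose how to score the sink and how to compare contents, and no additivity, symmetry or invariance is assumed. Up to their verdicts, there are exactly three families: quadratic forms in log-ratios, the Kullback–Leibler divergence after a common change of temperature and bias, and a Poisson analogue of the latter. Permutation invariance leaves a single curve, indexed by inverse temperature, with the Aitchison distance at zero and Kullback–Leibler at one. The Jensen–Shannon, Hellinger, Fisher–Rao, cosine and Euclidean comparisons therefore sometimes contradict both parts, however the parts are defined. When the sink is scored by its mass, only the verdicts of the Kullback–Leibler divergence from the reference head avoid this. The classification fails with three keys, and it fails if one position is exempt.

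## 1 INTRODUCTION

Keeping or masking the sink token can change which of two attention heads is closer to a third (Papamichalis & Ruane, 2026). A natural remedy, recommended by Anonymous (2026), is to give the sink mass and the content distance as two numbers. One then expects the full comparison to be a compromise between them. Consider, however, three rows with the sink listed first:

$$p=(.80,.18,.02),\qquad q=(.81,.02,.17),\qquad r=(.88,.01,.11).$$

The sink mass of $q$ lies between those of $p$ and $r$. So does its content: after masking, the first remaining token has weight $.900$, $.105$ and $.083$ in the three rows. Both parts say that $q$ is closer to $p$. Yet the Jensen–Shannon (JS) divergence gives $\mathrm{JS}(p,q)\approx.071$ and $\mathrm{JS}(p,r)\approx.064$, and the Hellinger, cosine and Euclidean comparisons also choose $r$. As in Simpson's paradox (Simpson, 1951), the cause is a varying weight: the larger sink of $r$ discounts its content error.

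Can a better sink score or a better content distance remove this effect? If not, which comparisons are free of it?

Two earlier characterizations are nearest to these questions. Papamichalis & Ruane (2026, Theorem 2) obtain the Aitchison distance from invariance axioms and a parallelogram law. Anonymous (2026, Theorem 3) obtains it from perturbation invariance, homogeneity, symmetry and an exact additive split at every position, with the log-ratio balance prescribed as sink score. Theorem 4 of that paper shows that these axioms conflict with monotonicity under stochastic maps. Both characterizations put log-ratio structure into their hypotheses. Our hypothesis concerns only verdicts and leaves the sink score unknown. We obtain three results.

(i) *Classification.* The smooth divergences that never contradict both parts have the verdicts of a Gaussian, multinomial or Poisson model, and the model determines the sink score (Theorem 1). The conditions on dimension and on positions are sharp (Proposition 1).

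(ii) *Choice of comparison.* Permutation invariance leaves one parameter (Corollary 1). Scoring by mass selects Kullback–Leibler (KL), and so does monotonicity under stochastic maps. Symmetry selects log-ratio geometry. No choice of parts repairs the usual bounded comparisons (Corollary 2).

(iii) *Exact separability.* For smooth divergences, an additive split with arbitrary sink scores already forces a quadratic form in log-ratios. Perturbation invariance, homogeneity and symmetry become conclusions (Corollary 3).

All results concern rows and make no claim about head outputs.

## 2 Setup

Rows lie in the open simplex $\mathcal S^D$ over positions $0,\dots,D-1$, and $\mathcal C$ normalizes a positive vector. We identify rows $p,q$ with their logits $x=\log p$, $y=\log q$ in $X=\mathbb R^D/\mathbb R\mathbf 1$. In $X$ the coordinate vectors $e_j$ sum to zero, and any $D-1$ of them form a basis. The *content* $m_jp$ is $p$ with position $j$ deleted and the rest renormalized. Equivalently, it is the image of $x$ in $X_j=X/\mathbb Re_j$. The rows with a given content form a line $x+\mathbb Re_j$, called a *$j$-fibre*. We write $\operatorname{clr}p$ for the centred logits, $d_A(p,q)=\|\operatorname{clr}p-\operatorname{clr}q\|_2$ for the Aitchison distance, and $\lambda\odot p=\mathcal C(p_0^\lambda,\dots,p_{D-1}^\lambda)$.

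A *plateau* of a function is a nonempty open set on which it is constant. A *divergence* is a $C^\infty$ function $\delta:\mathcal S^D\times\mathcal S^D\to[0,\infty)$ that vanishes exactly on the diagonal and for which each $\delta(p,\cdot)$ has positive-definite Hessian at $p$ and no plateau. This is the usual notion of information geometry (Amari & Nagaoka, 2000) with the plateau condition added, which is automatic for analytic $\delta$. It covers JS, KL in either order, cosine dissimilarity, and the squared Hellinger, Euclidean and Aitchison distances. Two comparisons have the *same verdicts* if, for each reference $p$, they order all candidates $q$ alike. Fisher–Rao distance has the verdicts of Hellinger distance.

A *sink score* at $j$ is a continuous function $\sigma_j:\mathcal S^D\to\mathbb R$ that maps every $j$-fibre bijectively onto the same interval. Examples are the mass $p_j$, the balance (a multiple of $(\operatorname{clr}p)_j$), and the ratio of $p_j$ to the median of the other weights. A *content comparison* is any real function $\Psi_j(\pi,\rho)$ of two contents such that no $\Psi_j(\pi,\cdot)$ has a plateau. It need not be related to $\delta$.

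**Definition (Simpson triple).** Given $\sigma_j$ and $\Psi_j$, rows $(p,q,r)$ form a *Simpson triple* if $\sigma_j(q)$ lies strictly between $\sigma_j(p)$ and $\sigma_j(r)$, and

$$\Psi_j(m_jp,m_jq)<\Psi_j(m_jp,m_jr),\qquad\text{but}\qquad \delta(p,q)>\delta(p,r).$$

We call $\delta$ *Simpson-free at $j$* if some sink score and some content comparison admit no such triple.

Because the definition uses betweenness, it does not depend on how a gap between sink scores is measured.

## 3 Classification of Simpson-free divergences

For $\lambda\ne0$ and $w\in\mathcal S^D$, let $\tilde p=\mathcal C(w_0p_0^\lambda,\dots,w_{D-1}p_{D-1}^\lambda)$. This multiplies the logits by $\lambda$ and adds a bias. Let $Q$ be an inner product on $X$, let $c$ be a position, and put $I(a,b)=a\log(a/b)-a+b$. Table 1 defines three families of *models*. Each is the KL divergence within the statistical family that gives it its name.

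Table 1: The models and their sink scores. Gaussian models are assigned $\lambda=0$.

| model | $K(p,q)$ | sink score $s_j(p)$ | content weight $\gamma_j$ |
|---|---|---|---|
| Gaussian | $Q(x-y,x-y)$ | $Q(e_j,x)$ | $1$ |
| multinomial | $\mathrm{KL}(\tilde p\Vert\tilde q)$ | $\tilde p_j$ | $1-s_j(p)$ |
| Poisson | $\sum_{i\ne c}I(\tilde p_i/\tilde p_c,\ \tilde q_i/\tilde q_c)$ | $\tilde p_j/\tilde p_c$ for $j\ne c$, and $s_c=-\sum_{i\ne c}s_i$ | $1$ for $j\ne c$, and $-s_c(p)$ at $c$ |

**Theorem 1 (Classification).** *Let $D\ge4$. A divergence is Simpson-free at every position if and only if it has the verdicts of a model in Table 1. In that case, every sink score that witnesses the property at $j$ has the same level sets as $s_j$.*

Sufficiency follows from classical chain rules. At each position, a model satisfies

$$K(p,q)=\varphi_j\big(s_j(p),s_j(q)\big)+\gamma_j\big(s_j(p)\big)\,\Psi_j(m_jp,m_jq),\tag{1}$$

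so its content weight depends on the reference alone and is shared by all candidates.

The converse has three steps. First, the absence of Simpson triples forces the gradient of $\delta$ near the diagonal into a form with a single exponent $\lambda$. Second, the level sets of the unknown scores are hyperplanes in the coordinates $p_i^\lambda$, or in logits when $\lambda=0$. For $\lambda\ne0$, the graph recording which positions enter which scores must be complete or a star, which gives the multinomial and Poisson models. Third, agreement with the model spreads from the diagonal to the whole simplex. Appendix A gives the proof.

**Proposition 1 (Sharpness).** *Write $z=\operatorname{clr}p-\operatorname{clr}q$.*

(a) *For $D=3$, the divergence $\sum_i(\cosh z_i-1)$ is Simpson-free at every position.*

(b) *For $D\ge4$, the divergence $\sum_{i\ge1}(\cosh(z_i-z_0)-1)$ is Simpson-free at every position $j\neq0$.*

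*Neither has the verdicts of a model.*

## 4 Consequences for comparing attention rows

In practice one position is designated as the sink, and the divergence is unchanged when both rows are permuted in the same way. Define

$$K_\lambda(p,q)=\lambda^{-2}\,\mathrm{KL}(\lambda\odot p\,\|\,\lambda\odot q),\qquad K_0=\lim_{\lambda\to0}K_\lambda=\frac{d_A^2}{2D}.$$

**Corollary 1 (One designated sink).** *Let $D\ge4$. A permutation-invariant divergence is Simpson-free at position $0$ if and only if it has the verdicts of $K_\lambda$ for some $\lambda\in\mathbb R$. The sink score is then a strictly monotone function of $p_0/M_\lambda(p_1,\dots,p_{D-1})$, where $M_\lambda$ is the power mean of order $\lambda$ and $M_0$ is the geometric mean.*

The balance and the sink mass are thus the cases $\lambda=0$ and $\lambda=1$ of the only admissible family of scores. Each score in the family admits exactly one system of verdicts.

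**Corollary 2 (Selection by one further property).** *Let $D\ge4$ and let the divergence $\delta$ be Simpson-free at every position.*

(a) Mass. *The masses $p_j$ can serve as the sink scores if and only if $\delta$ has the verdicts of $\mathrm{KL}(p\|q)$.*

(b) Processing. *If $\delta(Tp,Tq)\le\delta(p,q)$ for all $p,q$ and all stochastic maps $T$ of $\mathcal S^D$ into itself, then $\delta$ has the verdicts of $\mathrm{KL}(p\|q)$.*

(c) Symmetry. *If $\delta(p,q)=\delta(q,p)$ for all $p,q$, then $\delta$ has the verdicts of a Gaussian model.*

(d) Boundary. *$\delta$ has no finite, jointly continuous extension to the closed simplex that is positive off the diagonal.*

*Consequently JS, Hellinger, Fisher–Rao, cosine, Euclidean distance and the reversed divergence $\mathrm{KL}(q\|p)$ have Simpson triples at position $0$ for every sink score and every content comparison.*

For a continuous content comparison these triples form an open set. Part (d) also applies, at some position, to the squared Gram distance $(p-q)^\top G(p-q)$ of Anonymous (2026) whenever $G$ is positive definite on sum-zero vectors. Part (b) complements the incompatibility theorem of that paper. Once separation is required only of verdicts, it is compatible with monotonicity under processing, and KL gives the only such verdicts.

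**Corollary 3 (Exact separability without invariance axioms).** *Let $D\ge4$. Suppose a divergence satisfies*

$$\delta(p,q)=\Phi_j\big(\sigma_j(p),\sigma_j(q)\big)+\Xi_j(m_jp,m_jq)$$

*at every position, for some sink scores $\sigma_j$ and arbitrary functions $\Phi_j,\Xi_j$. Then $\delta$ equals a Gaussian model. If the scores are the balances, $\delta$ is a multiple of $d_A^2$.*

Here $\delta$ plays the role of the squared distance in Theorem 3 of Anonymous (2026). That theorem needs no smoothness. Corollary 3 shows that, for divergences, its separability axiom implies the others, and that even logarithmic scores need not be prescribed.

## 5 Related work

KL has been characterized through consistency of inference (Shore & Johnson, 1980; Csiszár, 1991), through its chain rule (Leinster, 2017), and through axioms on belief revision or on orderings of measures (Dominiak et al., 2025; Trésor et al., 2026). Our intermediate property (B) resembles the lower scale consistency of Trésor et al., who combine it with axioms on locality, coarse-graining and reweighting. These works take event masses or linear constraints as given, whereas Theorem 1 solves for the sink score.

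In inequality measurement, Shorrocks (1984) studies decompositions without assuming additivity. The functions $K_\lambda(\text{uniform},\cdot)$ are, up to scale, the path-independent measures of Foster & Shneyerov (2000), derived there from an exact additive decomposition over population subgroups. The curve in Corollary 1 is therefore known at the uniform reference. Power means also arise in the size–shape independence theorem of James (1979). The three models appear among the diagonal exponential families of Bar-Lev et al. (1994), and (1) reflects what Barndorff-Nielsen (1978) calls a cut. We assume no exponential-family structure. The first part of Lemma 2 adapts the separability argument of Leontief (1947) to ratios of differences. The new content is the necessity statement of Theorem 1, its sharpness and its consequences.

## 6 Conclusion

Requiring a comparison to respect its two parts when they agree determines both the comparison and the meaning of sink strength, up to the parameters of three families. Among permutation-invariant divergences, an analyst who reports sink mass and wants this guarantee must rank candidates by KL from the reference head. An analyst who needs symmetry must use the Aitchison ordering and report the balance. The theorem does not cover nonsmooth comparisons such as total variation or Hilbert's metric. We ran no experiments and do not estimate how often Simpson triples occur in trained models.

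# Appendix

**Roadmap.** Appendix A.1 treats the models, and A.2 to A.5 prove necessity in Theorem 1. Appendix B derives the corollaries and Proposition 1.

## A Proof of Theorem 1

Put $E_\lambda(t)=(e^{\lambda t}-1)/\lambda$, with $E_0(t)=t$.

### A.1 The models and sufficiency

Identity (1) holds with the following parts.

- *Gaussian.* Completing the square gives $\varphi_j(a,b)=(a-b)^2/Q(e_j,e_j)$ and $\Psi_j=\min_tQ(x-y+te_j,x-y+te_j)$.
- *Multinomial.* By the chain rule, $\varphi_j$ is the Bernoulli KL divergence and $\Psi_j=\mathrm{KL}(m_j\tilde p\|m_j\tilde q)$.
- *Poisson.* Here $\varphi_j(a,b)=I(|a|,|b|)$. For $j\ne c$, $\Psi_j$ is the sum of the remaining terms of $K$, and $\Psi_c=\mathrm{KL}(m_c\tilde p\|m_c\tilde q)$.

In each case $\gamma_j>0$, the function $\Psi_j(\pi,\cdot)$ is analytic and nonconstant, and $\varphi_j(a,b)$ increases strictly as $b$ moves away from $a$. Hence there is no Simpson triple. This property depends only on verdicts, so sufficiency follows.

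We record three more facts. Differentiation gives $\partial_{y_j}K=\mu\,(s_j(y)-s_j(x))$, with $\mu=2$ in the Gaussian case and $\mu=\lambda$ otherwise, and the Hessian in $y$ is everywhere positive definite on $X$. This gives (M1) and (M2).

**(M1)** $K(x,\cdot)$ is strictly convex with minimum at $x$. Its sublevel sets are therefore compact and its level sets connected.

**(M2)** The sum $\sum_js_j$ is constant, any $D-1$ of the $ds_j$ are independent, and distinct rows differ in at least two scores.

**(M3)** $d_yK$ is a nonzero scalar times $\sum_iE_\lambda(x_i-y_i)\,ds_i(y)$.

For (M3), the differential in the three cases is

$$-2\sum_i(x_i-y_i)\,ds_i,\qquad-\sum_i\frac{\tilde p_i}{\tilde q_i}\,ds_i,\qquad-\frac{\tilde q_c}{\tilde p_c}\sum_i\frac{\tilde p_i}{\tilde q_i}\,ds_i,$$

and $\sum_ids_i=0$.

### A.2 Two consequences of the hypothesis

By invariance of domain, $(\sigma_j,m_j)$ is a homeomorphism onto the product of an open interval and $X_j$. Write $[b,\rho]$ for the row with score $b$ and content $\rho$.

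**Lemma 1.** *Suppose $\sigma_j,\Psi_j$ admit no Simpson triple.*

(A) *For all $p,\rho$, the function $b\mapsto\delta(p,[b,\rho])$ attains its minimum at $b=\sigma_j(p)$.*

(B) *If $m_jp=m_jp'$, then for all $b,b'$ the functions $F=\delta(p,[b,\cdot])$ and $F'=\delta(p',[b',\cdot])$ never order two contents in strictly opposite ways.*

*Proof.* Let $p=[a,\pi]$. By continuity in the scores, whenever $b$ lies in the closed interval between $a$ and $b'$,

$$\Psi_j(\pi,\rho)<\Psi_j(\pi,\rho')\ \Longrightarrow\ \delta(p,[b,\rho])\le\delta(p,[b',\rho']).\tag{2}$$

Since $\Psi_j(\pi,\cdot)$ has no plateau, every content is a common limit of pairs satisfying the left side. Taking $b=a$ gives (A).

Suppose $F(\rho)<F(\rho')$ and $F'(\rho)>F'(\rho')$. Both inequalities persist when $\rho'$ varies in a neighbourhood. Applying (2) to each reference, with equal candidate scores, forces $\Psi_j(\pi,\rho')=\Psi_j(\pi,\rho)$ throughout that neighbourhood. This is a plateau, a contradiction. □

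From now on we assume only (A) and (B) at every position. Let $g_y$ be the Hessian of $\delta(y,\cdot)$ at $y$, and put

$$g_{ik}=g_y(e_i,e_k),\qquad\omega_i(y)=g_y(e_i,\cdot),\qquad\alpha(x,y)=d_y\delta(x,y).$$

The covectors $\omega_i$ sum to zero, and any $D-1$ of them are independent.

*The scores can be taken smooth.* By (A), the level set of $\sigma_j$ through $x$ lies in $\{y:\alpha(x,y)e_j=0\}$. By the implicit function theorem, near $x$ the latter set is a smooth graph over $X_j$, with tangent space $\ker\omega_j(x)$ at $x$. The level set is a continuous graph over all of $X_j$, so the two agree near $x$. Thus the level sets are smooth graphs tangent to $\ker\omega_j$.

Following a level set above a straight segment in $X_j$ amounts to solving a smooth scalar ODE. The point where it meets a fixed reference fibre therefore depends smoothly on the starting row, with nonzero derivative along $e_j$. We relabel the level sets by this point, which preserves (A) and (B). Now $\sigma_j$ is smooth and $d\sigma_j$ is a nonzero multiple of $\omega_j$.

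In (B), it follows that $dF$ and $dF'$ are nonnegative multiples of a common covector at each content. Otherwise some direction would increase $F$ and decrease $F'$.

### A.3 A single exponent

**Lemma 2.** *There is $\lambda\in\mathbb R$ such that, on a neighbourhood of the diagonal,*

$$\alpha(x,y)=-\kappa(x,y)\sum_iE_\lambda(x_i-y_i)\,\omega_i(y),\qquad\kappa>0.\tag{3}$$

*Moreover, for $k\ne j$ the covector $\beta_{k|j}=\omega_k-(g_{jk}/g_{jj})\,\omega_j$ has constant direction along each $j$-fibre.*

Changing the representatives of $x,y$ in $\mathbb R^D$ only changes $\kappa$, because $\sum_i\omega_i=0$.

*Proof.* Define $W_y(z)\in X$ by $\alpha(y+z,y)=-\sum_iW_{y,i}(z)\,\omega_i(y)$. The identity $\alpha(y,y)=0$ and its derivative give $W_y(0)=0$ and $DW_y(0)=\mathrm{Id}$.

Let $B_j(y):X_j\to X_j^*$ be the isomorphism sending $m_je_k$ to $\beta_{k|j}$. The differential of $\rho\mapsto\delta(y+z,[\sigma_j(y),\rho])$ at $m_jy$ is $-B_j(y)\,m_jW_y(z)$. By (B), whenever $m_jy=m_jy'$ and $m_jz=m_jz'$,

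$$B_j(y)\,m_jW_y(z)\quad\text{and}\quad B_j(y')\,m_jW_{y'}(z')\quad\text{are linearly dependent.}\tag{4}$$

*Step 1: zeros.* Fix $y$ and regard $u_{ik}=W_{y,i}-W_{y,k}$ as a function on $\mathbb R^D$, invariant along $\mathbf 1$. Choose a cube $N=(-\varepsilon,\varepsilon)^D$ on which $DW_y$ is invertible on $X$ and $\partial_iu_{ik}>0$ for all $i\neq k$. The same cube works for all nearby $y$. Taking $y'=y$ and $z'=z+te_j$ in (4) and differentiating in $t$ gives

$$u_{ik}\,\partial_ju_{ln}=u_{ln}\,\partial_ju_{ik}\qquad(j\notin\{i,k,l,n\}).\tag{5}$$

The set $Z=\{u_{ik}=0\}$ is a closed smooth hypersurface of $N$. Given $j\notin\{i,k\}$, choose a fourth index $l$. Since $du_{ik}$ and $du_{il}$ are independent, $u_{il}\ne0$ on a dense subset of $Z$. So (5) gives $\partial_ju_{ik}=0$ on $Z$.

Every tangent space of $Z$ is therefore $H=\{z_i=z_k\}$. The set $Z\cap H$ is then open and closed in $H\cap N$ and contains $0$, so it equals $H\cap N$. Integrating $\partial_iu_{ik}>0$ from $H$ yields

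$$u_{ik}=(z_i-z_k)\,e^{\eta_{ik}(z)}$$

on $N$, with $\eta_{ik}$ smooth.

*Step 2: a common factor.* By (5) and continuity, $\partial_j\eta_{ik}$ is the same function $A_j$ for every pair $\{i,k\}$ avoiding $j$. For $j\ne l$ there is a pair avoiding both, because $D\ge4$, and so $\partial_lA_j=\partial_jA_l$. Hence $A_j=\partial_jA$ for a smooth function $A$ on $N$ with $A(0)=0$. It follows that

$$e^{-A}u_{ik}=U_{ik}(z_i,z_k)$$

depends on two coordinates only.

Setting $z_k=z_l$ in $u_{ik}+u_{kl}=u_{il}$ shows that $U_{ik}=U_{il}$. Together with $u_{ik}=-u_{ki}$, this shows that all $U_{ik}$ are one function $U$. The same identity gives $U(s,t)=E(s)-E(t)$, where $E=U(\cdot,0)$ is injective, $E(0)=0$ and $E'(0)=1$.

*Step 3: the exponential.* Invariance along $\mathbf 1$ means $\sum_j\partial_ju_{ik}=0$, that is,

$$-\sum_jA_j(z)=\frac{E'(z_i)-E'(z_k)}{E(z_i)-E(z_k)}\qquad(z_i\ne z_k).$$

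For each coordinate we can choose a pair avoiding it. Every partial derivative of the left side thus vanishes on a dense set, so the left side is a constant $\lambda(y)$. Then $E'=1+\lambda(y)E$, which gives $E=E_{\lambda(y)}$. This proves (3) with an exponent that may depend on $y$.

*Step 4: constancy.* Let $y,y'$ lie on one $j$-fibre and take $z'=z$ in (4). Scaling $z$ to zero shows that $B_j(y)\xi$ and $B_j(y')\xi$ are dependent for every $\xi\in X_j$. The two isomorphisms are therefore proportional, which proves the claim about $\beta_{k|j}$.

Now (4) says that $m_jW_y(z)$ and $m_jW_{y'}(z)$ are dependent. Give three coordinates other than $j$ the values $0,t,2t$, with $t\neq0$ small. Since $E_\lambda(2t)/E_\lambda(t)=1+e^{\lambda t}$, we get $\lambda(y)=\lambda(y')$. The $e_j$ span $X$, so $\lambda$ is constant. □

### A.4 The sink scores

**Lemma 3.** *There is a model with the exponent $\lambda$ of Lemma 2 such that $\sigma_j$ and $s_j$ have the same level sets for every $j$.*

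*Proof.* By (A) and (3), all $x$ near $y$ with $\sigma_k(x)=\sigma_k(y)$ satisfy

$$\sum_ig_{ik}(y)\,E_\lambda(x_i-y_i)=0.\tag{6}$$

*Case $\lambda=0$.* Each level set is the graph of a locally affine function on $X_k$, hence an affine hyperplane. Distinct level sets are disjoint, so they are parallel. They are therefore the level sets of $Q(e_k,\cdot)$, where $Q$ is $g$ at the uniform row.

*Case $\lambda\ne0$.* The substitution $x\mapsto\lambda x$ preserves fibres, (A) and (B), and changes the exponent to $1$. We may thus assume $\lambda=1$. Treat rows as positive vectors up to scale.

*Step 1: hyperplanes.* Equation (6) becomes $\sum_ig_{ik}(q)\,p_i/q_i=0$. On a level set of $\sigma_k$, the coordinate $p_k$ is therefore a positive, locally linear function of the other coordinates, defined on their whole positive orthant. Such a function is linear with nonnegative coefficients. Label each level set by the value $b>0$ of $p_k$ when all other coordinates equal one. Level $b$ is then the zero set of

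$$\ell_k(p)=p_k-\sum_{i\ne k}a_{ki}(b)\,p_i,\qquad a_{ki}\ge0,\qquad\sum_{i\ne k}a_{ki}(b)=b.$$

At $b=\sigma_k(q)$ we have $a_{ki}=-g_{ik}q_k/(g_{kk}q_i)$, so the coefficients are smooth.

A dot denotes $d/db$, and at a row $q$ each $\ell_k$ and its derivatives are taken at $b=\sigma_k(q)$. Identify a covector $\sum_ic_i\,dy_i$ at $q$ with the linear form $p\mapsto\sum_ic_ip_i/q_i$. Then $\omega_k$ is a nonzero multiple of $\ell_k$. All the $\ell_i$ vanish at $q$. Differentiating the identity $\ell_k(q)=0$ in $q_k$ gives $1+\dot\ell_k(q)\,\partial_{q_k}\sigma_k=0$, so $\dot\ell_k(q)\ne0$. Since $D\geq4$,

$$\ell_i,\ \ell_j,\ \ell_k,\ \dot\ell_k\ \text{ are independent for distinct } i,j,k.\tag{7}$$

*Step 2: neighbours.* Call distinct $j,k$ *neighbours at $q$* if $g_{jk}(q)\ne0$, or equivalently $a_{kj}>0$. The form corresponding to $\beta_{k|j}$ is a nonzero multiple of $\ell_k+a_{kj}\ell_j$. It has no $p_j$ term, so by Lemma 2 its direction stays fixed when only $q_j$ varies. Differentiation gives

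$$(\partial_{q_j}\sigma_k)\,\dot\ell_k+a_{kj}\,(\partial_{q_j}\sigma_j)\,\dot\ell_j\in\operatorname{span}(\ell_j,\ell_k).$$

For neighbours both coefficients are nonzero. Hence

$$\operatorname{span}(\ell_j,\dot\ell_j,\ell_k)=\operatorname{span}(\ell_j,\ell_k,\dot\ell_k),\tag{8}$$

and this space has dimension three.

*Step 3: the coefficients are linear in $b$.* Neighbours at $q$ remain neighbours near $q$. There (8) gives $\dot\ell_k=c_1\ell_j+c_2\dot\ell_j+c_3\ell_k$ with smooth coefficients. Differentiate along a curve on which $\sigma_j$ is constant and $\sigma_k$ has unit speed. This gives $\ddot\ell_k\in\operatorname{span}(\ell_j,\ell_k,\dot\ell_k)$.

If $k$ has two neighbours, (7) now yields $\ddot\ell_k\in\operatorname{span}(\ell_k,\dot\ell_k)$. The $\ell_k$ component is zero, by the coefficient of $p_k$. The $\dot\ell_k$ component is zero because $\dot\ell_k(\mathbf 1)=-1$ and $\ddot\ell_k(\mathbf 1)=0$.

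Thus the vector $a_k=(a_{ki})_{i\neq k}$ satisfies $\ddot a_k=0$ on the closure of the set of $b$ where it has at least two positive entries. Off this closure it is locally $b$ times a fixed coordinate vector, so again $\ddot a_k=0$. As $a_k(b)\to0$ when $b\to0$, we obtain $a_k(b)=b\,v_k$ for a fixed vector $v_k\ge0$. That is,

$$\sigma_k(p)=\frac{p_k}{\sum_{i\ne k}v_{ki}\,p_i}.$$

*Step 4: the graph.* The neighbour graph is now independent of $q$. It is connected, because for a proper component $J$ the nonzero vector $\sum_{j\in J}e_j$ would be $g$-orthogonal to its negative $\sum_{j\notin J}e_j$.

For an edge $jk$, (8) says that the forms $p_j$, $p_k$, $\langle v_j,p\rangle$ and $\langle v_k,p\rangle$ are dependent. So the restrictions of $v_j$ and $v_k$ to the positions outside $\{j,k\}$ are dependent. If neither endpoint is a leaf, both restrictions are nonzero. They are then proportional, and $j,k$ have the same other neighbours.

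Suppose some edge $jk$ joins two non-leaves. Every other neighbour $i$ of $j$ is adjacent to $k$, so $i$ is not a leaf either, and the same conclusion applies to the edge $ij$. Hence $j$ and its neighbours form a clique with no outgoing edge, and the graph is complete. The ratio $v_{ki}/v_{kl}$ is then independent of $k\notin\{i,l\}$. These ratios multiply consistently on any three indices, as we see by taking $k$ to be a fourth. So $v_{ki}$ is proportional to $w_i$ for a single $w\in\mathcal S^D$, which gives the multinomial level sets.

Otherwise every edge contains a leaf, and the connected graph is a star with some centre $c$. Then $\sigma_i=p_i/p_c$ for $i\ne c$, and $\sigma_c=p_c/\sum_{i\ne c}v_{ci}p_i$. These give the Poisson level sets, with $w_i$ proportional to $v_{ci}$ for $i\neq c$. □

### A.5 From the diagonal to the whole simplex

Take the model of Lemma 3. Each $\omega_j$ is a nonzero multiple of $ds_j$. Both families sum to zero and satisfy no other linear relation, so the multiple is the same for all $j$.

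Fix $x$, and write $f=\delta(x,\cdot)$ and $K=K(x,\cdot)$. By (3) and (M3), $df$ is a nonzero multiple of $dK$ near $x$. By (M1), $f$ is then constant on small level sets of $K$ and strictly monotone along short rays from $x$. It increases along them because $f>0$ off $x$. So for some $R>0$,

$$f=h\circ K\ \text{ on }\{K<R\},\quad\text{with $h$ strictly increasing.}\tag{9}$$

Suppose the supremum of such $R$ is finite. Then (9) holds at the supremum, which we call $R$. Write (1) as $K([b,\rho])=S_j(b)+C_j(\rho)$, where $S_j\geq0$ vanishes only at $b=\sigma_j(x)$.

On $\{C_j<R\}$ we have $f([\sigma_j(x),\rho])=h(C_j(\rho))$. By (B), for *every* $b$, the functions $f([b,\cdot])$ and $C_j$ never order two contents of this set oppositely. Therefore, at any $y$ with $C_j(m_jy)<R$ and $dK\notin\mathbb R\,ds_j$,

$$df\in[0,\infty)\,dK+\mathbb R\,ds_j.\tag{10}$$

Let $\Omega$ be the open set where $C_j(m_jy)<R$ for at least two positions. By (M2), $\Omega$ contains $\{K\le R\}$. By compactness of sublevel sets, it contains $\{K<R'\}$ for some $R'>R$.

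If the coordinates of $x-y$ are distinct, then $dK,ds_j,ds_k$ are independent for all $j\ne k$, by (M2), (M3) and $D\ge4$. At such points of $\Omega$, applying (10) at two positions gives $df\in[0,\infty)\,dK$. These points are dense, so the same holds throughout $\Omega\setminus\{x\}$.

By (M1), $f$ is therefore a nondecreasing function of $K$ on $\{K<R'\}$. It is strictly increasing because $f$ has no plateau. This contradicts the choice of $R$, so (9) holds on all of $X$. Since $x$ was arbitrary, $\delta$ has the verdicts of the model.

Finally, (1) shows that the unique minimizer of $\delta(p,\cdot)$ on each $j$-fibre is the row $q$ with $s_j(q)=s_j(p)$. By (A), every witnessing score has the level sets of $s_j$. □

## B Proofs of the consequences

**Corollary 1.** Permuting the score and the content comparison transfers the property from position $0$ to every position. So $\delta$ has the verdicts of a model. Two divergences with the same verdicts have proportional Hessians at each diagonal point, because a strict inequality between values of one Hessian form implies the weak inequality for the other.

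At the uniform row, permutation invariance makes all entries $g_{ik}$ with $i\ne k$ equal. For a Gaussian model this makes $K$ a multiple of $d_A^2$. For a multinomial model the entries are $-\lambda^2w_iw_k$, so $w$ is uniform. For a Poisson model they vanish exactly when $c\notin\{i,k\}$, so this case is excluded. The converse and the form of the score follow from Theorem 1. □

**Corollary 2.** (a) The level sets of $p_j$ are not affine in logits, which excludes the Gaussian models and, taking $j\neq c$, the Poisson models. For a multinomial model, $\sum_{i\ne j}w_ip_i^\lambda$ must be constant when $\sum_{i\ne j}p_i$ is. Hence $w_ip_i^{\lambda-1}=w_kp_k^{\lambda-1}$ identically for $i,k\ne j$. So $\lambda=1$ and $w$ is uniform. The converse is (1).

(b) Fix $p$ and distinct $i,j,k$. Let $T$ pool the mass at $i$ and $k$ and redistribute it in the ratio $p_i:p_k$. This stochastic projection fixes the $j$-fibre through $p$ pointwise, and its kernel is the direction of mass transfer between $i$ and $k$. By monotonicity, it is a contraction for the Hessian at $p$. A contracting projection is orthogonal, so the transfer direction is orthogonal to the fibre. Thus $d\sigma_j$ annihilates every transfer among positions other than $j$. Hence $\sigma_j$ is a function of $p_j$, and (a) applies.

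(c) For a multinomial or Poisson model, choose three positions, other than $c$ in the Poisson case. Take rows $\tilde p,\tilde q,\tilde r$ that agree elsewhere and carry $\varepsilon(1,2,4)$, $\varepsilon(2,4,1)$ and $\varepsilon(4,1,2)$ on these positions. Up to one positive factor,

$$K(p,q)=K(q,r)=K(r,p)=5,\qquad K(q,p)=K(r,q)=K(p,r)=4.\tag{11}$$

A symmetric $\delta$ with these verdicts would satisfy $\delta(p,r)<\delta(p,q)<\delta(q,r)<\delta(p,r)$, which is impossible.

(d) Suppose an extension exists. Let $e$ be a boundary point and $q_0$ an interior row. By (M1), $K(p,q)\to\infty$ as $q\to e$. Hence $\delta(p,e)\ge\delta(p,q_0)$ for every interior $p$. Letting $p\to e$ gives $0=\delta(e,e)\ge\delta(e,q_0)>0$, a contradiction.

For the last statement, all the listed comparisons are permutation-invariant, so being Simpson-free at $0$ would imply it at every position. Part (d) excludes JS, cosine, and the squared Hellinger and Euclidean distances, and hence Fisher–Rao. Reversed KL is monotone under stochastic maps, and by (11) its verdicts differ from those of KL. Part (b) excludes it. □

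**Corollary 3.** On the $j$-fibre through $p$, the function $\delta(p,\cdot)$ is minimized at $p$. So $\Phi_j(a,\cdot)$ is minimized at $a$, which gives (A). Property (B) holds because $F-F'$ is constant. Appendix A therefore gives a model whose scores have the level sets of the $\sigma_j$, with $\delta(p,\cdot)=h_p\circ K(p,\cdot)$ and $h_p$ strictly increasing.

For $p=[a,\pi]$, the split implies

$$\delta(p,[b,\rho])=\delta(p,[b,\pi])+\delta(p,[a,\rho]).$$

Both terms of (1) range over $[0,\infty)$, so $h_p$ is additive. Being increasing, it is linear: $h_p(t)=\theta(p)\,t$. The function $\theta$ is smooth, as it equals $\delta(p,q)/K(p,q)$ for any $q\neq p$.

The quantity $\delta(p,[b,\pi])=\Phi_j(a,b)-\Phi_j(a,a)$ does not depend on $\pi$, so $\theta$ is a function of $s_j$. This holds for every $j$, and (M2) makes $\theta$ constant. Similarly, $\delta(p,[a,\rho])$ does not depend on $a$, so each $\gamma_j$ is constant. By Table 1, the model is Gaussian.

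If the scores are the balances, $Q(e_j,e_i)$ is the same for all $i\ne j$. By symmetry of $Q$, all off-diagonal entries agree, and $\delta$ is a multiple of $d_A^2$. □

**Proposition 1.** Both functions are symmetric, analytic divergences.

(a) Write $z=(2a,-a+t,-a-t)$. Here $a$ is proportional to the difference of balances at position $0$, and $|t|$ is proportional to the Aitchison distance of the contents. The divergence equals $\cosh2a+2\cosh a\cosh t-3$, which increases in $|a|$ and in $|t|$. It is therefore Simpson-free at $0$, and by permutation invariance at every position.

The Hessian argument of Corollary 1 excludes the Poisson models, and (11) excludes the multinomial models. Both arguments are valid for $D=3$, and the first leaves only $d_A$ among the Gaussian models. But $z=t(1,-1,0)$ and $z=t(2,-1,-1)/\sqrt3$ tie under $d_A$, while their divergences grow at different exponential rates in $t$.

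(b) At $j\ne0$, take $\sigma_j=\log(p_j/p_0)$ and let $\Psi_j$ be the sum of the terms with $i\ne j$. There is then no Simpson triple. By (11), a model with the same verdicts would be Gaussian, and comparing Hessians would make it proportional to $\sum_{i\ge1}(z_i-z_0)^2$. The logit differences $\sqrt2\,te_1$ and $t(e_1+e_2)$ tie under this form, while $\cosh(\sqrt2\,t)-1>2(\cosh t-1)$ for $t\ne0$. □
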